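\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\allowdisplaybreaks
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{A Short Proof of the $\Gamma$ Upper Bounds on the Distillable Randomness of Bipartite Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distillable randomness counts the shared random bits that two parties can extract from a quantum state, over and above the classical bits that they exchange. For finite-dimensional states and any finite number of communication rounds, Lami, Regula, Wang, and Wilde proved a one-shot upper bound on this quantity and an asymptotic strong converse, both in terms of their $\Gamma$ measures of classical correlations. We give a short proof of both results, with the same constants. The original proof tracks a correlation measure through every round. We instead treat the whole protocol as one measurement with product elements, and we apply the Cauchy--Schwarz and H\"older inequalities to its outcome probabilities. No monotonicity, non-lockability, or continuity property of the measures is needed.
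\end{abstract}

\section{Introduction}

Two parties who share a quantum state can convert its correlations into a common string of nearly uniform bits, using local operations and classical communication (LOCC). If they are charged for every bit that they send, their best net yield per copy is the distillable randomness of the state. The task goes back to Ahlswede and Csisz\'ar in the classical case~\cite{AC98}, and Devetak and Winter found a regularized formula for quantum states when communication runs in one direction~\cite{DW04}.

Lami, Regula, Wang, and Wilde~\cite{LRWW23} allowed communication in both directions. Their main results, for finite-dimensional states and finitely many rounds, are a one-shot upper bound in terms of a measure $\widetilde{\Gamma}_\alpha$, for $\alpha>1$, and a single-letter strong converse bound $\Gamma$~\cite[Theorems~11 and~12]{LRWW23}. Nuradha and Wilde~\cite{NW24} obtained a smoothed variant by invoking the same properties of the measures. More recently, Wilde~\cite{W26} gave a different bound for one-way protocols and showed that two-way protocols can be strictly better, so the two-way problem does not reduce to the one-way problem.

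The proof in~\cite{LRWW23} is an induction over rounds. Each step uses exchange symmetry, data processing under local channels, and a classical communication (non-lockability) bound for $\widetilde{\Gamma}_\alpha$. The last two are first proved for an auxiliary measure $\gamma$, by building new feasible points of an optimization problem, and are then transferred to $\widetilde{\Gamma}_\alpha$. The final state is handled by a continuity bound, which rests on an inequality between quantum R\'enyi divergences of different orders~\cite[Lemma~1]{WW19}.

Our proof uses neither this induction nor these four properties~\cite[Propositions~1, 2, 7, and~10]{LRWW23}. The point is that the constraints defining $\gamma$ need not be carried through the protocol. They can be used once, at the input, to replace the comparison operator by a tensor product. For a product input, the two outputs are independent given the transcript, and the entire cost of communication then comes from one Cauchy--Schwarz inequality over transcripts.

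Several ingredients have antecedents. Tyagi and Narayan~\cite[Section~V]{TN13} combined conditional independence under a product distribution with H\"older's inequality in a converse for classical common randomness; theirs is the closest earlier strategy that we know. The special cases of~\eqref{eq:dom} and~\eqref{eq:key} below for a basis measurement and no communication occur in the proof of~\cite[Lemma~9]{LRWW23}, and the tensor-power step is that of~\cite[Proposition~8]{LRWW23}. Our last H\"older inequality is a scalar counterpart of the fidelity method of~\cite{LWD16,WW19}. All of these steps are proved here. We quote only the standard facts about R\'enyi divergences listed in Section~\ref{sec:notation}, which~\cite{LRWW23} uses as well.

Section~\ref{sec:measures} recalls the correlation measures, and Section~\ref{sec:task} describes the task. Section~\ref{sec:bounds} proves the two bounds, and Section~\ref{sec:conclusion} comments on what the proof uses.

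\section{Notation}\label{sec:notation}

All systems are finite-dimensional, and $T_B$ is the partial transpose on $B$. The fidelity is $F(\omega,\tau)\coloneqq\Vert\sqrt{\omega}\sqrt{\tau}\Vert_1^2$, and the target of distillation is
\begin{equation}
\overline{\Phi}^d\coloneqq\frac1d\sum_{m=0}^{d-1}|mm\rangle\!\langle mm|.
\end{equation}
Let $\rho$ be a state whose support is contained in that of $\sigma\geq0$. For $\alpha>1$, the sandwiched R\'enyi relative entropy is~\cite{MDSFT13,WWY14}
\begin{equation}
\widetilde{D}_\alpha(\rho\Vert\sigma)\coloneqq\frac{1}{\alpha-1}\log_2\Tr\!\left[\left(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\right)^{\alpha}\right].
\end{equation}
It is additive on tensor products, and as $\alpha\downarrow1$ it tends to $D(\rho\Vert\sigma)\coloneqq\Tr[\rho(\log_2\rho-\log_2\sigma)]$~\cite{MDSFT13,WWY14}. Both divergences are $+\infty$ if the support condition fails.

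We also use the fact that a measurement cannot increase $\widetilde{D}_\alpha$~\cite{FL13,B13}. Explicitly, let $E_m\geq0$ satisfy $\sum_mE_m\leq I$, and put $p_m=\Tr[E_m\rho]$ and $q_m=\Tr[E_m\sigma]$. Under the support condition, $p_m>0$ implies $q_m>0$, and
\begin{equation}\label{eq:dpi}
\sum_{m:\,p_m>0}p_m^\alpha q_m^{1-\alpha}\leq2^{(\alpha-1)\widetilde{D}_\alpha(\rho\Vert\sigma)}.
\end{equation}
Here we have dropped the non-negative term belonging to the remaining outcome $I-\sum_mE_m$.

\section{Classical Correlation Measures}\label{sec:measures}

Call a triple $(K_A,L_B,V_{AB})$ of Hermitian operators \emph{feasible} for $\sigma_{AB}\geq0$ if
\begin{equation}\label{eq:feasible}
T_B(V\pm\sigma)\geq0,\qquad K\otimes L\pm V\geq0.
\end{equation}
Following~\cite{LRWW23}, let $\gamma(\sigma)$ be the infimum of $\Tr[K\otimes L]$ over feasible triples, and for a state $\rho_{AB}$ set
\begin{align}
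\widetilde{\Gamma}_\alpha(\rho)&\coloneqq\inf_{\sigma\geq0:\,\gamma(\sigma)\leq1}\widetilde{D}_\alpha(\rho\Vert\sigma),\\
\Gamma(\rho)&\coloneqq\inf_{\sigma\geq0:\,\gamma(\sigma)\leq1}D(\rho\Vert\sigma).
\end{align}
The one-shot bound needs just one consequence of~\eqref{eq:feasible}.

\begin{lemma}[Product Tests]\label{lem:dom}
If $(K,L,V)$ is feasible for $\sigma_{AB}\geq0$, then for all $P_A\geq0$ and $Q_B\geq0$,
\begin{equation}\label{eq:dom}
0\leq\Tr[(P\otimes Q)\sigma]\leq\Tr[PK]\Tr[QL].
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is clear. The difference between the two sides of the second is
\begin{equation*}
\Tr[(P\otimes Q)(K\otimes L-V)]+\Tr[(P\otimes Q^T)\,T_B(V-\sigma)],
\end{equation*}
and each term is the trace of a product of two positive semi-definite operators.
\end{proof}

\section{Distillable Randomness of a Bipartite State}\label{sec:task}

We use the model of~\cite{LRWW23}. Alice and Bob start with the two shares of $\rho_{AB}$ as their memories and take turns. At step $i\in\{1,\ldots,k+1\}$, the active party applies a channel $\mathcal{N}^{(i)}$ to its memory and the incoming classical message $X_{i-1}$, producing a new memory and an outgoing classical message $X_i$. The registers $X_0$ and $X_{k+1}$ are trivial. The final memories $M$ and $M'$ each have dimension $d$, and their joint state is denoted by $\omega$. The transcript $t=(x_1,\ldots,x_k)$ ranges over a set of size
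\begin{equation}
c\coloneqq\prod_{i=1}^{k}\dim X_i,
\end{equation}
so that $\log_2c$ is the total communication.

The one-shot distillable randomness is
\begin{equation}
R^\varepsilon_\leftrightarrow(\rho)\coloneqq\sup\left\{\log_2(d/c):F(\omega,\overline{\Phi}^d)\geq1-\varepsilon\right\},
\end{equation}
where the supremum is over all protocols, with any finite $k$ and $d$. The asymptotic and strong converse rates are
\begin{align}
R_\leftrightarrow(\rho)&\coloneqq\inf_{\varepsilon\in(0,1]}\liminf_{n\to\infty}\frac1nR^\varepsilon_\leftrightarrow(\rho^{\otimes n}),\\
\widetilde{R}_\leftrightarrow(\rho)&\coloneqq\sup_{\varepsilon\in[0,1)}\limsup_{n\to\infty}\frac1nR^\varepsilon_\leftrightarrow(\rho^{\otimes n}).
\end{align}
One-way protocols are the case $k=1$.

Every protocol has the familiar product form (see, e.g.,~\cite{CLMOW14}). Indeed, once $t$ is fixed, step $i$ acts on one party's memory alone, by the completely positive map
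\begin{equation*}
Z\mapsto\langle x_i|\,\mathcal{N}^{(i)}\big(|x_{i-1}\rangle\!\langle x_{i-1}|\otimes Z\big)\,|x_i\rangle.
\end{equation*}
Compose Alice's maps into $\mathcal{A}_t$ and Bob's into $\mathcal{B}_t$. The protocol is then the channel $\sum_t\mathcal{A}_t\otimes\mathcal{B}_t$. Using the adjoint maps, define the positive semi-definite operators $P_{t,m}\coloneqq\mathcal{A}_t^\dagger(|m\rangle\!\langle m|)$ and $Q_{t,m}\coloneqq\mathcal{B}_t^\dagger(|m\rangle\!\langle m|)$. Since the channel preserves the trace,
\begin{equation}\label{eq:povm}
\sum_{t,m,m'}P_{t,m}\otimes Q_{t,m'}=I_{AB}.
\end{equation}
The probability that both outputs equal $m$ is
\begin{equation}\label{eq:agree}
\langle mm|\omega|mm\rangle=\Tr[E_m\rho],\quad E_m\coloneqq\sum_tP_{t,m}\otimes Q_{t,m},
\end{equation}
and $\sum_mE_m\leq I$ by~\eqref{eq:povm}.

\section{Upper Bounds on the Distillable Randomness}\label{sec:bounds}

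The following two statements are Theorems~11 and~12 of~\cite{LRWW23}. (At $\varepsilon=1$ the first is vacuous.)

\begin{theorem}\label{thm:one-shot}
For every state $\rho_{AB}$, $\varepsilon\in[0,1)$, and $\alpha>1$,
\begin{equation}\label{eq:one-shot}
R^\varepsilon_\leftrightarrow(\rho)\leq\widetilde{\Gamma}_\alpha(\rho)+\frac{\alpha}{\alpha-1}\log_2\frac{1}{1-\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a protocol with $F(\omega,\overline{\Phi}^d)\geq1-\varepsilon$, an operator $\sigma\geq0$ with $\widetilde{D}_\alpha(\rho\Vert\sigma)<\infty$, and a triple $(K,L,V)$ feasible for $\sigma$. Put $g\coloneqq\Tr[K\otimes L]$ and
\begin{align*}
p_m&\coloneqq\Tr[E_m\rho],&a_{t,m}&\coloneqq\big|\Tr[P_{t,m}K]\big|,\\
q_m&\coloneqq\Tr[E_m\sigma],&b_{t,m}&\coloneqq\big|\Tr[Q_{t,m}L]\big|,
\end{align*}
and write $a_t\coloneqq\sum_ma_{t,m}$ and $b_t\coloneqq\sum_mb_{t,m}$.

By Lemma~\ref{lem:dom}, each product $\Tr[P_{t,m}K]\Tr[Q_{t,m'}L]$ is non-negative, hence equal to $a_{t,m}b_{t,m'}$. Thus~\eqref{eq:povm} gives $\sum_ta_tb_t=g$, and Lemma~\ref{lem:dom} gives $q_m\leq\sum_ta_{t,m}b_{t,m}$. Subadditivity of the square root, followed by Cauchy--Schwarz over $m$ and then over the $c$ transcripts, yields
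\begin{equation}\label{eq:key}
\sum_m\sqrt{q_m}\leq\sum_{t,m}\sqrt{a_{t,m}b_{t,m}}\leq\sum_t\sqrt{a_tb_t}\leq\sqrt{cg}.
\end{equation}

For $\rho$, the same sum is large. By~\eqref{eq:agree} and the triangle inequality for the trace norm,
\begin{equation}\label{eq:large}
\sqrt{(1-\varepsilon)d}\leq\sum_m\big\Vert\sqrt{\omega}\,|mm\rangle\!\langle mm|\big\Vert_1=\sum_m\sqrt{p_m}.
\end{equation}

To compare the two sums, apply H\"older's inequality with weights $\frac{1}{2\alpha}+\frac{\alpha-1}{\alpha}+\frac{1}{2\alpha}=1$, summing over the at most $d$ indices with $p_m>0$:
\begin{align}
\sum_m\sqrt{p_m}
&=\sum_m\left(p_m^\alpha q_m^{1-\alpha}\right)^{\frac{1}{2\alpha}}\left(\sqrt{q_m}\right)^{\frac{\alpha-1}{\alpha}}\,1^{\frac{1}{2\alpha}}\notag\\
&\leq\Big(\sum_mp_m^\alpha q_m^{1-\alpha}\Big)^{\frac{1}{2\alpha}}\Big(\sum_m\sqrt{q_m}\Big)^{\frac{\alpha-1}{\alpha}}d^{\frac{1}{2\alpha}}\notag\\
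&\leq\Big(2^{\widetilde{D}_\alpha(\rho\Vert\sigma)}\,cg\Big)^{\frac{\alpha-1}{2\alpha}}d^{\frac{1}{2\alpha}}.\label{eq:holder}
\end{align}
The last line uses~\eqref{eq:dpi} and~\eqref{eq:key}. Combining~\eqref{eq:large} with~\eqref{eq:holder} and raising to the power $\frac{2\alpha}{\alpha-1}$, we obtain
\begin{equation}\label{eq:final}
d/c\leq g\,2^{\widetilde{D}_\alpha(\rho\Vert\sigma)}\,(1-\varepsilon)^{-\frac{\alpha}{\alpha-1}}.
\end{equation}
The infimum over feasible triples replaces $g$ by $\gamma(\sigma)$. Taking logarithms, the infimum over $\sigma$ with $\gamma(\sigma)\leq1$, and the supremum over protocols gives~\eqref{eq:one-shot}.
\end{proof}

\begin{theorem}\label{thm:asymptotic}
For every state $\rho_{AB}$,
\begin{equation}
R_\leftrightarrow(\rho)\leq\widetilde{R}_\leftrightarrow(\rho)\leq\Gamma(\rho).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality is immediate from the definitions. For the second, note that if $U_\pm\coloneqq(G\pm H)/2$ are both positive semi-definite, then
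\begin{equation*}
G^{\otimes n}\pm H^{\otimes n}=(U_++U_-)^{\otimes n}\pm(U_+-U_-)^{\otimes n}\geq0,
\end{equation*}
because every tensor product of $U_+$'s and $U_-$'s in the expansion has coefficient $0$ or $2$. Apply this to the pairs $(G,H)=(T_B(V),T_B(\sigma))$ and $(K\otimes L,V)$ in~\eqref{eq:feasible}. It shows that $(K^{\otimes n},L^{\otimes n},V^{\otimes n})$ is feasible for $\sigma^{\otimes n}$, so that $\gamma(\sigma^{\otimes n})\leq\gamma(\sigma)^n$.

Now fix $\sigma\geq0$ with $\gamma(\sigma)\leq1$. For $\varepsilon\in[0,1)$ and $\alpha>1$, Theorem~\ref{thm:one-shot} with the candidate $\sigma^{\otimes n}$ gives
\begin{equation}
\frac1nR^\varepsilon_\leftrightarrow(\rho^{\otimes n})\leq\widetilde{D}_\alpha(\rho\Vert\sigma)+\frac{\alpha}{n(\alpha-1)}\log_2\frac{1}{1-\varepsilon}.
\end{equation}
Letting $n\to\infty$ and then $\alpha\downarrow1$, we find that $\widetilde{R}_\leftrightarrow(\rho)\leq D(\rho\Vert\sigma)$. The infimum over $\sigma$ completes the proof.
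\end{proof}

The efficiently computable bounds of~\cite[Section~VI]{LRWW23} follow at once. They fix $K=\rho_A$ or $L=\rho_B$ in~\eqref{eq:feasible}, which can only increase the infima.

\section{Conclusion}\label{sec:conclusion}

We have derived the one-shot and strong converse bounds of~\cite{LRWW23} by comparing two scalar sums. The sum $\sum_m\sqrt{\Tr[E_m\,\cdot\,]}$ is at least $\sqrt{(1-\varepsilon)d}$ on the state being distilled and at most $\sqrt{c\,\gamma(\sigma)}$ on a comparison operator $\sigma$. H\"older's inequality turns this gap into a bound on the divergence between them.

The argument also separates the roles of the constraints in~\eqref{eq:feasible}. The two with a minus sign give~\eqref{eq:dom}, and the one-shot estimate~\eqref{eq:final} holds for any $\sigma\geq0$ and Hermitian $K,L$ satisfying~\eqref{eq:dom} for all $P,Q\geq0$, whether or not a suitable $V$ exists. The two with a plus sign are used only to pass to tensor powers. One way to seek a tighter single-letter bound is therefore to look for a weaker condition that still guarantees~\eqref{eq:dom} for all tensor powers.

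\end{document}
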